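\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Learning to Cache in Networks\\ With Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of online caching is $\Theta(\sqrt{CT})$ for one cache of size $C$ and horizon $T$. For a bipartite network of $J$ caches that receives one request per slot, the known upper and lower bounds differ by the square root of the degree $d$. This paper closes the gap. We first prove a lower bound that holds for every regular network, library size $N\ge 2C$ and horizon. We then give a local multiplicative policy which, on any network, replaces the factor $\sqrt d$ in the bound of Paschos et al.\ by $O(\sqrt{\ln(1+d)})$. Together with a gradient policy for networks with few user locations, this determines the minimax regret of every regular network, under worst-case utilities in $[0,1]$, up to a universal factor. When $\Delta=\min\{d,N/C\}$ grows and there are enough locations and slots, the leading constants match as well: the regret is $(1+o(1))\sqrt{2JCT\ln\Delta}$.
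\end{abstract}

\section{Introduction}

We consider caches with overlapping coverage and ask: \emph{how much utility must a network of caches lose while it learns an arbitrary request sequence?} The main result of Paschos, Destounis, Vigneri and Iosifidis \cite{pdvi} answers this for one cache, through matching lower and upper regret bounds. We obtain matching bounds for all regular networks in their model, of which the single cache is the smallest. The answer contains a logarithmic term that is absent for one cache, and reaching it requires a different policy.

\subsection{Background and Related Work}

For a cache that fits $C<N/2$ out of $N$ files, \cite{pdvi} proved that Online Gradient Ascent (OGA) \cite{zink} has regret at most $\sqrt{2CT}$ in hits, and that every policy asymptotically loses at least $\sqrt{C/(\pi N)}\sqrt{CT}$. Bhattacharjee et al.\ \cite{bbs} raised the lower bound to $\sqrt{CT/(2\pi)}$, up to lower-order terms. Si Salem et al.\ \cite{omd} refined the upper bound and extended it to batches of requests.

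For the femtocaching network \cite{femto}, with $J$ caches of which each user location reaches at most $d$, the Bipartite Subgradient Algorithm (BSA) of \cite{pdvi,pdi} guarantees regret
\begin{equation}\label{eq:old}
\sqrt{2dJCT}.
\end{equation}
Those papers give no lower bound for networks. Predictions reduce the regret when they are accurate \cite{optim}, which does not help in the worst case. The network bounds of \cite{bbs} and of LeadCache \cite{lead} concern another model, where \emph{every} location issues a request in \emph{every} slot. In the model of \cite{pdvi} the adversary chooses one location per slot, and the argument of \cite{bbs} yields $\Omega(\sqrt{JCT})$ for large libraries, see Lemma~\ref{lem:star}. \emph{This leaves a factor $\sqrt d$ undetermined.}

Some results outside caching suggest that \eqref{eq:old} is loose. Kwon and Perchet \cite{kp} proved regret $\Theta(\sqrt{T\log s})$ for $s$-sparse linear gains on the simplex. For submodular maximization over a matroid of rank $r$ on $n$ elements, Harvey et al.\ \cite{hls} obtained approximate regret $O(\sqrt{rT\ln(n/r)})$ from first-order bounds. The concave relaxations of \cite{raoco}, which cover caching utilities, give $O(r\sqrt{T\ln(n/r)})$. In our problem $r=JC$ and $n=JN$, so the last two bounds grow with the library. None of these works gives a lower bound for a prescribed network.

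\subsection{Methodology and Contributions}

Consider a regular network with $I$ locations, and define
\begin{equation}\label{eq:Lambda}
\begin{aligned}
\Delta&=\min\{d,\;N/C\},\\
\Lambda&=\min\Big\{\ln(1+\Delta),\;\frac{I\Delta}{J},\;\frac{T}{JC}\Big\}.
\end{aligned}
\end{equation}
Our main result, Corollary~\ref{cor:main}, states that its minimax regret under worst-case utilities is $\Theta(\sqrt{JCT\Lambda})$, with universal constants. The three terms of $\Lambda$ account for the overlap of the caches, the number of locations, and the horizon. The contributions are the following.
\begin{itemize}
\item \emph{Lower bound for every regular network}: The proofs in \cite{pdvi,bbs} let the hindsight policy keep the better file of each pair. We let it keep a small piece of the best file in a large block, and we coordinate the caches so that no stored piece is redundant.
\item \emph{Logarithmic dependence on the degree}: A policy with local updates has regret at most $2\sqrt{JCT\ln(1+d)}$ on any network, for any library size.
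\item \emph{Exact leading constant}: For large $\Delta$, with enough locations and slots, both bounds are $(1+o(1))\sqrt{2JCT\ln\Delta}$.
\item \emph{Suboptimality of BSA}: There are networks where BSA, started from the uniform configuration with any fixed stepsize, has $\Omega(\sqrt d)$ times the optimal regret.
\end{itemize}

\section{System Model}

We use the bipartite model of \cite{pdvi}. There are $N$ files, $I$ user locations and $J$ caches. Location $i$ reaches the set of caches $\Jc_i$, and $d=\max_i|\Jc_i|\ge1$. Cache $j$ has integer capacity $1\le C_j\le N/2$, and $K=\sum_jC_j$. Files are MDS coded, and $y^{n,j}$ is the amount of file $n$ held by cache $j$. The admissible configurations are
\[
\Yc=\Big\{y\in[0,1]^{N\times J}~\Big|~\textstyle\sum_n y^{n,j}\le C_j,\ \forall j\Big\}.
\]
Serving a unit of file $n$ to location $i$ from cache $j$ brings utility $w^{n,i,j}\in[0,1]$. For another maximum utility, all bounds scale linearly. A request $(n,i)$ is routed optimally, and earns
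\begin{equation}\label{eq:f}
f^{n,i}(y)=\max_{\substack{0\le z^j\le y^{n,j}\\ \sum_j z^j\le1}}\ \sum_{j\in\Jc_i}w^{n,i,j}z^j .
\end{equation}
One request $(n_t,i_t)$ arrives in each slot, and $f_t=f^{n_t,i_t}$.

\begin{definition}[Caching Policy]
A policy $\sigma$ knows the network, the utilities and $T$. It selects $y_t\in\Yc$, possibly at random, from the history of slots $1,\dots,t-1$.
\end{definition}

The regret of $\sigma$ is
\[
R_T(\sigma)=\sup\ \E\Big[\max_{u\in\Yc}\sum_{t=1}^Tf_t(u)-\sum_{t=1}^Tf_t(y_t)\Big],
\]
where the supremum is over distributions of the request sequence. The guarantee \eqref{eq:old} holds for all utilities in $[0,1]$. The best guarantee of this kind for a given network is its \emph{minimax regret}
\[
\Rc_T=\sup_w\inf_\sigma R_T(\sigma).
\]
A network is \emph{regular} if all capacities equal $C$, every location has $d$ links, and every cache has $Id/J$ links. A single cache is the case $I=J=d=1$.

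\textbf{Regret of the Standard Policy.} By linear programming duality,
\begin{equation}\label{eq:dual}
f^{n,i}(y)=\min_{\alpha\ge0}\Big\{\alpha+\sum_{j\in\Jc_i}y^{n,j}(w^{n,i,j}-\alpha)^+\Big\}.
\end{equation}
Let $\alpha_t$ be the smallest minimizer for the request and configuration of slot $t$. Define $g_t^{n_t,j}=(w^{n_t,i_t,j}-\alpha_t)^+$ for $j\in\Jc_{i_t}$, and let all other entries of $g_t$ be zero. BSA updates $y_{t+1}=\Pi_\Yc(y_t+\eta g_t)$, where $\Pi_\Yc$ is the Euclidean projection. In each cache, this projection subtracts a common amount $\tau\ge0$ from all entries and clips them to $[0,1]$.

Take $J=d$ caches of size $C$, with $N=4K$ and unit utilities. Location $0$ reaches all caches, and location $j\in\{1,\dots,d\}$ reaches only cache $j$. Theorem~\ref{th:few} will show that regret $\sqrt{2KT}$ is achievable here.

\begin{proposition}\label{prop:bsa}
In this network, let $T$ be a multiple of $2K$ and start \textup{BSA} from $y_1^{n,j}=C/N$. For every stepsize $\eta>0$,
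\[
R_T(\textup{BSA})\ge\tfrac1{64}\min\big\{T,\sqrt{dKT}\big\}.
\]
\end{proposition}

\begin{IEEEproof}
Let $\gamma=C/N=1/(4d)$. First, let each location $j\ge1$ request each of the files $1,\dots,C$ exactly $T/K$ times. A static configuration earns $1$ in every slot. At the $s$-th occurrence of a request, BSA earns at most $1/4+(s-1)\eta$. Hence
\begin{equation}\label{eq:slow}
R_T(\textup{BSA})\ge\tfrac12\min\{T,K/(4\eta)\}.
\end{equation}

Second, let location $0$ always request a least cached file. All caches then stay full and hold the same vector. Call its smallest entry $\mu_t\le\gamma$, and let $h=\min\{\eta,\gamma\}$. Since $d\mu_t<1$, we have $\alpha_t=0$. Every projection has $\tau\ge h/N$, for otherwise the content of a cache would grow by at least $h-N\tau>0$.

If $\mu_t>\gamma-h/8$, then at least $N/2$ entries are at most $\gamma+h/8$, because the average is $\gamma$. One of them is not requested in the $K=N/4$ slots starting at $t$, so $\mu_{t+K}\le\gamma-h/8$. Therefore $\mu_t\le\gamma-h/8$ in at least half of the slots. BSA earns $d\mu_t$ and the static configuration $y_1$ earns $d\gamma$, so
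\begin{equation}\label{eq:fast}
R_T(\textup{BSA})\ge\tfrac{T}{16}\min\{d\eta,1/4\}.
\end{equation}
Use \eqref{eq:slow} if $\eta\le\sqrt{K/(dT)}$, and \eqref{eq:fast} otherwise.
\end{IEEEproof}

So the factor $\sqrt d$ in \eqref{eq:old} cannot be removed by a better analysis of BSA. \emph{We show next which part of it every policy must pay.}

\section{Regret Lower Bound}

Lower bounds for linear problems do not transfer directly to networks. The utility \eqref{eq:f} saturates when a location can reach more than one unit of a file. A hindsight configuration that wastes even a small fixed share of its capacity in this way loses an amount linear in $T$, which erases a gain of order $\sqrt T$.

\begin{theorem}[Regret Lower Bound]\label{th:lb}
For every $\varepsilon\in(0,1)$ there is $A\ge1$ such that the following holds for every regular network and every $T$. If
\[
\ell\triangleq\min\Big\{\ln\Delta,\;\frac{I\Delta}{AJ},\;\frac{T}{AJC}\Big\}\ge A,
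\]
then
\[
\Rc_T\ge(1-\varepsilon)\sqrt{2JCT\ell}.
\]
Moreover, there is a universal $c>0$ such that every regular network satisfies $\Rc_T\ge c\sqrt{JCT\Lambda}$ for all $T\ge1$. Both bounds are obtained with utilities in $\{0,1\}$ and i.i.d.\ requests.
\end{theorem}

The logarithm also appears in plain hit ratio maximization.

\begin{corollary}\label{cor:hit}
Take $J\ge d$ caches of size $C$, one location for each set of at most $d$ caches, and unit utilities. Every policy satisfies
\[
R_T(\sigma)\ge c\min\big\{T,\sqrt{JCT\ln(1+\Delta)}\big\}.
\]
If $\Delta\to\infty$ and $T/(JC\ln\Delta)\to\infty$, then $R_T(\sigma)\ge(1-o(1))\sqrt{2JCT\ln\Delta}$.
\end{corollary}

To see this, apply Theorem~\ref{th:lb} to the ring with $I=J$, where location $i$ reaches the caches $i,\dots,i+d-1$ modulo $J$. A request $(n,i)$ with binary utilities has the same utility function as a request for $n$ at the location $\{j\in\Jc_i:w^{n,i,j}=1\}$ of the corollary.

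We outline the proof before giving it. Each file is made useful at a random subset of the neighbors of each cache. In hindsight, the cache picks from each block of files the one whose subset fits the requests best. This is the random-experts argument of \cite{experts}, applied separately in every cache. We measure the fit through ranks, which makes the choices of different caches independent on any graph. Saturation is then rare, and a local correction removes it completely.

\begin{IEEEproof}[Proof of Theorem \ref{th:lb}]
Put $\eps=\varepsilon/12$. The phrase ``for large $A$'' means for all $A$ above a threshold that depends only on $\eps$. Note that $\ell\ge A$ and $\Delta\ge e^A$.

\emph{Step 1: Constants.} Let $\zeta_\rho$ be the expectation of the $\rho$-th largest of $q$ independent standard Gaussians. Then $\sum_\rho\zeta_\rho=0$, and $v\triangleq\frac1q\sum_\rho\zeta_\rho^2\to1$ as $q\to\infty$ \cite{hoeff}. Fix $q\ge2$ with $v>1-\eps$.

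Let $S$ be a sum of $k$ independent copies of $\zeta_\rho$, with $\rho$ uniform on $\{1,\dots,q\}$. Cram\'er's theorem \cite{dz} gives $\frac1k\ln\Pp(S\ge kx)\to-\psi(x)$ for small $x>0$, where the rate function satisfies $\psi(x)\sim x^2/(2v)$ as $x\to0$. We can therefore fix $0<\kappa\le(\eps/q)^2$ so small that
\[
\psi\big((1-\eps)\sqrt{2\kappa}\big)<(1-\eps)\kappa .
\]
Both $q$ and $\kappa$ depend only on $\eps$. Set
\[
k=\lceil\ell/\kappa\rceil,\quad m=qk,\quad B=\lfloor e^{(1-\eps)\ell}\rfloor,\quad b=\lfloor\Delta\rfloor .
\]
We have $k\le2\ell/\kappa$, $\ln B\le\kappa k$ and $B\le\Delta^{1-\eps}$. By the definition of $\ell$, for large $A$,
\begin{equation}\label{eq:m}
\eps^{-3}\le m\le\min\{\Delta,\;(1-\eps)Ib/J\}.
\end{equation}

\begin{lemma}\label{lem:max}
Let $S_1,\dots,S_B$ be independent copies of $S$. For large $A$, $\E[\max_rS_r]\ge(1-2\eps)k\sqrt{2\kappa}$.
\end{lemma}
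\begin{IEEEproof}
Let $x=(1-\eps)\sqrt{2\kappa}$. As $\ell\to\infty$ we have $(\ln B)/k\to(1-\eps)\kappa>\psi(x)$, so $B\,\Pp(S\ge kx)\to\infty$. Hence $\max_rS_r/k\ge x$ with probability tending to one. The claim follows because $S_r/k\ge\zeta_q$ always.
\end{IEEEproof}

\emph{Step 2: A sparse subnetwork.} Choose
\[
I'=\Big\lceil\frac{Jm}{(1-\eps)b}\Big\rceil
\]
locations uniformly at random. By \eqref{eq:m}, $I'\le I$. Since $J\ge d\ge b$, the rounding increases $I'$ by a factor of at most $1+\eps$.

The number of chosen neighbors of a cache is hypergeometric. Its mean is $\mu=dI'/J\ge dm/((1-\eps)b)\ge m$ and its variance is at most $\mu$. By Chebyshev's inequality, it falls below $dm/b$ with probability at most $1/(\eps^2m)\le\eps$. We may thus fix the chosen locations so that a set $\Jc'$ of at least $(1-\eps)J$ caches have at least $dm/b$ chosen neighbors each.

Let every cache in $\Jc'$ spread $m$ units of flow evenly over its chosen neighbors. A link carries at most $b/d\le1$, so a location receives at most $b$. By the integrality of network flows, there is a subgraph $H$ on $\Jc'$ and the chosen locations, where every cache has degree exactly $m$ and every location has degree at most $b$. In Steps 3--6, caches belong to $\Jc'$ and neighbors are taken in $H$. Split the neighbors of each cache into $k$ \emph{groups} of size $q$.

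\emph{Step 3: Utilities and requests.} Set
\[
G=\Big\lceil\frac{Cb}{(1-4\eps)qB}\Big\rceil,\qquad\delta=\frac CG .
\]
As $b/B\ge\Delta^\eps/2$, for large $A$ this rounding also costs a factor of at most $1+\eps$. Using $q\ge2$ and $\eps<1/12$, we get $GB\le Cb\le N$, and
\begin{equation}\label{eq:delta}
\frac{\delta b}{qB}\le1-4\eps,\qquad\delta\le2q\Delta^{-\eps}\le1 .
\end{equation}
We use only the first $GB$ files, arranged in $G$ \emph{blocks} of size $B$.

For each file $n$ of the first block and each cache $j$, \emph{mark} one location in each group of $j$, uniformly and independently. Let $\Pc^{n,j}$ be the set of $k$ marked locations. The $r$-th file of every other block uses the marks of the $r$-th file of the first block. Define the \emph{load} of a configuration as
\[
L^{n,i}(y)=\sum_{j:\,i\in\Pc^{n,j}}y^{n,j},
\]
and let $\bar y$ be the flat configuration $\bar y^{n,j}=\delta/B$. Location $i$ is \emph{crowded} if $L^{n,i}(\bar y)>1-\eps$ for some $n$. A cache is \emph{active} if it has no crowded neighbor, and $J_0$ is the number of active caches. Set $w^{n,i,j}=1$ if $j$ is active and $i\in\Pc^{n,j}$, and set all other utilities to zero. The utilities depend only on the marks.

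The requests are independent of the marks. They are i.i.d.\ and uniform over the $M=GBI'$ pairs formed by a used file and a chosen location. Let $\nu^{n,i}$ count the requests for $(n,i)$, and let $\lambda=T/M$ be its mean. We have
\[
M\le\frac{(1+\eps)^2JCk}{(1-4\eps)(1-\eps)}\le\frac{JCk}{1-7\eps},
\]
and therefore
\begin{equation}\label{eq:lam}
k\lambda\ge(1-7\eps)\frac{T}{JC},\qquad\lambda\ge(1-7\eps)\frac{A\kappa}2 .
\end{equation}
Every $y\in\Yc$ satisfies
\[
\sum_{n,i}f^{n,i}(y)\le\sum_{n,i,j}w^{n,i,j}y^{n,j}\le J_0Ck .
\]
Hence, given the marks, the expected total utility of any policy is at most $J_0Ck\lambda$.

\emph{Step 4: Choosing files in hindsight.} Fix one block. For a file $n$ of the block, a cache $j$ and a group $s$ of $j$, sort the $q$ locations of the group by decreasing $\nu^{n,i}$, breaking ties by index. Let $\rho^{n,j,s}$ be the rank of the marked location. Given the requests, these ranks are independent and uniform on $\{1,\dots,q\}$. In particular, they are independent of the requests.

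The \emph{winner} $n_j$ at cache $j$ is the file of the block that maximizes $\sum_s\zeta_{\rho^{n,j,s}}$. Ties are broken uniformly, with fresh randomness at each cache. Put $\hat y^{n,j}=\delta$ if $n=n_j$, and $\hat y^{n,j}=0$ otherwise. Call location $i$ \emph{bad} if $L^{n,i}(\bar y)$ or $L^{n,i}(\hat y)$ exceeds $1-\eps$ for some $n$ in the block. Since all blocks share their marks, crowded locations are bad.

\begin{lemma}\label{lem:bad}
Each location is bad with probability at most $2Be^{-\eps^2/\delta}$.
\end{lemma}
\begin{IEEEproof}
Condition on the requests and fix $(n,i)$. Each of the two loads is a sum of at most $b$ independent terms in $[0,\delta]$, one for each neighbor of $i$. By \eqref{eq:delta}, the mean of $L^{n,i}(\bar y)$ is at most $1-4\eps$.

Neighbor $j$ contributes to $L^{n,i}(\hat y)$ on the event $\{n_j=n,\ \rho^{n,j,s}=\rho\}$, where $s$ is the group of $i$ and $\rho$ is the rank of $i$ in it. By symmetry over files and groups, this event has probability
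\[
\frac1{Bk}\,\E\,\big|\{s':\rho^{n_j,j,s'}=\rho\}\big| .
\]
The cardinality is at most the maximum of $B$ binomial variables with parameters $(k,1/q)$. These are sub-Gaussian with variance proxy $k/4$, so their maximum has mean at most
\[
\frac kq+\sqrt{\frac{k\ln B}2}\le\frac kq+k\sqrt\kappa\le(1+\eps)\frac kq .
\]
By \eqref{eq:delta}, the mean of $L^{n,i}(\hat y)$ is at most $(1+\eps)(1-4\eps)\le1-3\eps$. Thus either load $L$ satisfies
\[
\E\,e^{\eps L/\delta}\le e^{(e^\eps-1)(1-3\eps)/\delta}\le e^{\eps(1-2\eps)/\delta}.
\]
Markov's inequality gives $\Pp(L>1-\eps)\le e^{-\eps^2/\delta}$, and we sum over the $2B$ loads.
\end{IEEEproof}

\emph{Step 5: Removing saturation.} Two caches are adjacent if they share a neighbor. Let $h_j$ be the distance, in this adjacency graph, from $j$ to the set of caches with a bad neighbor ($h_j=\infty$ if there is no such path). Put $\theta_j=\min\{1,\eps h_j\}$ and
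\[
u^{n,j}=\theta_j\hat y^{n,j}+(1-\theta_j)\bar y^{n,j}.
\]
Doing this in every block defines $u\in\Yc$. Each cache gives exactly $\delta$ to each block, so it is full.

We claim that $\sum_jw^{n,i,j}u^{n,j}\le1$ for all $(n,i)$.
\begin{itemize}
\item If $i$ is crowded, its neighbors are inactive and the sum is zero.
\item If $i$ is bad but not crowded, its neighbors have $\theta_j=0$, and the sum is at most $L^{n,i}(\bar y)\le1-\eps$.
\item If $i$ is not bad, the values $\theta_j$ of its neighbors lie in an interval $[\theta,\theta+\eps]$ with $\theta\in[0,1]$. The sum is at most $(\theta+\eps)L^{n,i}(\hat y)+(1-\theta)L^{n,i}(\bar y)\le1-\eps^2$.
\end{itemize}
Since the utilities are binary, the claim gives $f^{n,i}(u)=\sum_jw^{n,i,j}u^{n,j}$. With $Y^{n,j}=\sum_{i\in\Pc^{n,j}}(\nu^{n,i}-\lambda)$, we obtain the identity
\begin{equation}\label{eq:gain}
\sum_{t=1}^Tf_t(u)-J_0Ck\lambda=\sum_{j\text{ active}}\sum_nu^{n,j}Y^{n,j}.
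\end{equation}

The correction seldom affects a given cache $j$. At most $m(mb)^{1/\eps}\le\Delta^{1+2/\eps}$ locations are neighbors of caches within distance $1/\eps$ of $j$. By Lemma~\ref{lem:bad} and \eqref{eq:delta}, for large $A$,
\begin{equation}\label{eq:rare}
\Pp(\theta_j<1)\le2B\Delta^{1+2/\eps}e^{-\eps^2\Delta^\eps/(2q)}\le\frac1{4B}.
\end{equation}

\emph{Step 6: The gain of hindsight.} Let $e_\rho$ be the mean of the $\rho$-th largest of $q$ distinct centered counts $\nu^{n,i}-\lambda$. It does not depend on which counts are taken. After division by $\sqrt\lambda$, the vector of these counts is a sum of i.i.d.\ centered vectors with entries bounded by $\lambda^{-1/2}$. Its covariance matrix is $\mathrm{Id}-\mathbf 1\mathbf 1^\top/M$.

Both $\lambda$ and $M\ge B$ tend to infinity with $A$, uniformly over the networks considered. By the Lindeberg central limit theorem, the vector converges in distribution to $q$ independent standard Gaussians. Its second moments are bounded, so $e_\rho/\sqrt\lambda\to\zeta_\rho$. For large $A$ we therefore have $e_\rho\ge\sqrt\lambda(\zeta_\rho-\eps\sqrt{2\kappa})$ for all $\rho$.

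Fix a block and a cache $j$. The ranks and the winner are jointly independent of the requests. By Lemma~\ref{lem:max} and $\kappa k\ge\ell$,
\begin{align*}
\E\,Y^{n_j,j}=\E\sum_se_{\rho^{n_j,j,s}}&\ge(1-3\eps)k\sqrt{2\kappa\lambda}\\
&\ge(1-3\eps)\sqrt{2\ell k\lambda}.
\end{align*}
Let $W$ be the contribution of this block and cache to the right side of \eqref{eq:gain}, with $W=0$ if $j$ is inactive. If $\theta_j=1$, then $j$ is active and $W=\delta Y^{n_j,j}$. Otherwise $|W-\delta Y^{n_j,j}|\le2\delta\max_n|Y^{n,j}|$, where $n$ ranges over the block.

Given the marks, $Y^{n,j}$ is a centered binomial variable of variance at most $k\lambda$. Thus $\E\max_n|Y^{n,j}|^2\le Bk\lambda$. The Cauchy--Schwarz inequality and \eqref{eq:rare} give, for large $A$,
\[
\E W\ge\delta\,\E Y^{n_j,j}-\delta\sqrt{k\lambda}\ge(1-4\eps)\delta\sqrt{2\ell k\lambda}.
\]
We sum over the $G$ blocks and the caches of $\Jc'$, and use \eqref{eq:lam}. The mean of \eqref{eq:gain} is at least
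\[
(1-\eps)(1-4\eps)JC\sqrt{2\ell k\lambda}\ge(1-12\eps)\sqrt{2JCT\ell}.
\]
For some realization of the marks, the conditional mean is at least as large. Fix the corresponding utilities. By Step 3 no policy earns more than $J_0Ck\lambda$ in expectation, which proves the first part.

For the second part we also need the pairing argument of \cite{pdvi,bbs}, in a form that holds for all $T$.

\begin{lemma}\label{lem:star}
In any network, suppose that some caches, of total capacity $K'\ge1$, can each be assigned to one location that reaches it, so that no location receives capacity above $N/2$. Then $\Rc_T\ge\frac14\min\{T,\sqrt{K'T}\}$.
\end{lemma}
\begin{IEEEproof}
Give utility $1$ to the assigned links and $0$ to the others. Let $K_i$ be the capacity assigned to $i$, and draw the requests independently and uniformly from the $2K'$ pairs $(n,i)$ with $n\le2K_i$. Every policy earns at most $T/2$ in expectation.

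Pair up the files of each location, and store the more requested file of each pair. This earns $T/2+K'\E|X|/2$ in expectation, where $X$ is the difference of two counts. With $\beta=T/K'$ we have $\E X^2=\beta$ and $\E X^4\le\beta+3\beta^2$. H\"older's inequality gives
\[
\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\ge\tfrac12\min\{\beta,\sqrt\beta\},
\]
and the lemma follows.
\end{IEEEproof}

In a regular network let $p=\lfloor N/(2C)\rfloor\ge\Delta/4$, and send flow $\min\{J/(Id),p/d\}$ on every link. A cache sends at most $1$, a location receives at most $p$, and the total is $\min\{J,pI\}$. An integral flow of this value is an assignment as in Lemma~\ref{lem:star}. Therefore
\begin{equation}\label{eq:small}
\Rc_T\ge\tfrac18\sqrt{JCT\min\{1,\Lambda\}}.
\end{equation}
Now take the constant $A$ for $\varepsilon=1/2$, and note that $\Lambda\le A\ell+1$. If $\ell\ge A$, then $\ell\ge\Lambda/(2A)$ and the first part applies. Otherwise $\Lambda\le A^2+1$, and \eqref{eq:small} applies. In both cases $c=1/(8\sqrt{A^2+1})$ suffices.
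\end{IEEEproof}

\section{Online Multiplicative Ascent}

Proposition~\ref{prop:bsa} shows the weakness of additive steps. A step that is large enough for one cache is too large when $d$ caches take it together. We therefore let the step grow with the amount of the file that a cache already holds.

\subsection{Algorithm Design and Properties}

Let $[x]_0^1$ denote $x$ clipped to $[0,1]$, and let $\gamma_j=C_j/N$.

\begin{definition}[BMA]
The \emph{Bipartite Multiplicative Algorithm}, with shift $a\ge0$ and stepsize $\eta>0$, starts from $y_1^{n,j}=\gamma_j$ and updates
\begin{equation}\label{eq:bma}
y_{t+1}^{n,j}=\Big[\xi_j\big(y_t^{n,j}+a\big)\big(1+\eta g_t^{n,j}\big)-a\Big]_0^1,
\end{equation}
where $\xi_j\in(0,1]$ is chosen in each slot so that $\sum_ny_{t+1}^{n,j}=C_j$.
\end{definition}

The factor $1+\eta g$ is that of the Prod algorithm \cite{prod}, and the shift comes from shifted entropic regularization, as in \cite{bcn,raoco}. The feature of caching that we exploit is that the hindsight configuration routes at most one unit per request, however much it stores.

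\begin{theorem}[Regret of BMA]\label{th:bma}
For any network and any $a\ge0$, let
\[
\Gamma=\sum_jC_j\ln\frac{1+a}{\gamma_j+a},\qquad\eta=\sqrt{\frac{2\Gamma}{(1+ad)T}}.
\]
Then
\[
R_T(\textup{BMA})\le\sqrt{2(1+ad)\Gamma T}.
\]
\end{theorem}

\begin{IEEEproof}
Fix a request sequence and a best static configuration $u$. The functions $f_t$ are nondecreasing, so we may assume that $u$ fills every cache. With $0\ln0=0$, define
\[
D(u,y)=\sum\Big[(u+a)\ln\frac{u+a}{y+a}-u+y\Big]\ge0 .
\]
Sums without an index run over all entries $(n,j)$. If $a=0$, all entries of $y_t$ stay positive, so $D(u,y_t)$ is always finite. Define $\tilde y$ entrywise by $\tilde y+a=(y_t+a)(1+\eta g_t)$.

We first show that rescaling and clipping do not increase the divergence. Expanding the definition,
\begin{align*}
&D(u,\tilde y)-D(u,y_{t+1})-D(y_{t+1},\tilde y)\\
&\qquad=\sum(u-y_{t+1})\ln\frac{y_{t+1}+a}{\tilde y+a}.
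\end{align*}
In cache $j$, the logarithm equals $\ln\xi_j$ at unclipped entries. At entries clipped to $0$ it is at least $\ln\xi_j$, and $u-y_{t+1}\ge0$ there. At entries clipped to $1$ both inequalities are reversed. Cache $j$ thus contributes at least $\ln\xi_j\sum_n(u^{n,j}-y_{t+1}^{n,j})=0$. Hence $D(u,y_{t+1})\le D(u,\tilde y)$.

Next, write $u^j,y^j,g^j$ for the entries of $u,y_t,g_t$ at file $n_t$, let $w^j=w^{n_t,i_t,j}$, and let $j$ range over $\Jc_{i_t}$. Let $z$ be an optimal routing of this request under $u$. We have $w^j\le\alpha_t+g^j$ and $\sum_jz^j\le1$, so $f_t(u)\le\alpha_t+\sum_jg^jz^j$. By \eqref{eq:dual}, $f_t(y_t)=\alpha_t+\sum_jg^jy^j$. Therefore
\begin{equation}\label{eq:route}
f_t(u)-f_t(y_t)\le\sum_jg^j(z^j-y^j).
\end{equation}
Using first $u^j\ge z^j$, and then $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, we get
\begin{align*}
&D(u,y_t)-D(u,\tilde y)\\
&\quad=\sum_j\big[(u^j+a)\ln(1+\eta g^j)-\eta(y^j+a)g^j\big]\\
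&\quad\ge\eta\sum_jg^j(z^j-y^j)-\frac{\eta^2}2\sum_j(z^j+a)(g^j)^2\\
&\quad\ge\eta\big(f_t(u)-f_t(y_t)\big)-\frac{\eta^2}2(1+ad).
\end{align*}
The last line uses \eqref{eq:route}, $g^j\le1$, $\sum_jz^j\le1$ and $|\Jc_{i_t}|\le d$. Summing over the slots,
\[
\sum_{t=1}^T\big(f_t(u)-f_t(y_t)\big)\le\frac{D(u,y_1)}\eta+\frac{\eta(1+ad)T}2 .
\]
Finally, the contribution of cache $j$ to $D(u,y_1)$ is
\[
\sum_nu^{n,j}\ln\frac{u^{n,j}+a}{\gamma_j+a}+a\sum_n\ln\frac{u^{n,j}+a}{\gamma_j+a}.
\]
The first term is at most $C_j\ln\frac{1+a}{\gamma_j+a}$. The second is absent if $a=0$, and otherwise it is nonpositive by Jensen's inequality. Thus $D(u,y_1)\le\Gamma$, and the choice of $\eta$ gives the bound.
\end{IEEEproof}

\subsection{Projection Algorithm}

As a function of $\xi_j$, the sum over $n$ of the right side of \eqref{eq:bma} is continuous, nondecreasing and piecewise linear, with at most $2N$ breakpoints. It is $0$ at $\xi_j=0$ and at least $C_j$ at $\xi_j=1$. A valid $\xi_j$ therefore exists, and sorting the breakpoints finds it in $O(N\log N)$ steps. Only the caches in $\Jc_{i_t}$ change, and each of them needs only its own contents and its entry of $g_t$.

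\subsection{Performance and Relation to Other Policies}

Let $C_j=C$. The choices $a=0$, $a=1/d$ and, for $d\ge2$, $a=1/(d\ln d)$ bound the regret of BMA by
\begin{align}
&\sqrt{2JCT\ln(N/C)},\label{eq:u1}\\
&2\sqrt{JCT\ln(1+d)},\label{eq:u2}\\
&\sqrt{2JCT\,(1+1/\ln d)\ln(1+d\ln d)},\label{eq:u3}
\end{align}
respectively. Bound \eqref{eq:u1} is the counterpart for coded caching of the bound in \cite{hls}. The other two do not depend on the library size. By Corollary~\ref{cor:hit}, the minimum of these bounds and $T$ has the best possible order among guarantees stated in terms of $(N,C,J,d,T)$, even for the hit ratio.

As $a\to\infty$, the steps of BMA become additive and the bound of Theorem~\ref{th:bma} tends to $\sqrt{2d(1-C/N)JCT}$. A suitable shift thus improves on \eqref{eq:old} for all parameter values. The proof also allows the utilities to change in every slot and to be revealed with the request.

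\section{Networks With Few Locations}

When there are few locations, many configurations give the same utilities, and it is cheaper to learn the utilities than the configuration. We adapt the idea of virtual actions from LeadCache \cite{lead}, and run OGA on the set
\[
\Vc=\big\{v\in\mathbb R_+^{N\times I}~\big|~\exists y\in\Yc:\ v^{n,i}\le f^{n,i}(y),\ \forall n,i\big\}.
\]
This set is compact, and it is convex because each $f^{n,i}$ is concave by \eqref{eq:dual}.

\begin{definition}[UGA]
\emph{Utility Gradient Ascent} sets $v_1=0$ and $v_{t+1}=\Pi_\Vc(v_t+\eta x_t)$, where $x_t$ is the indicator vector of $(n_t,i_t)$. In slot $t$ it uses any $y_t\in\Yc$ with $f^{n,i}(y_t)\ge v_t^{n,i}$ for all $n,i$.
\end{definition}

Unlike BMA, this policy is centralized and needs the utilities in advance.

\begin{theorem}[Regret of UGA]\label{th:few}
For any network, let $Q=\sum_i\min\{N,\sum_{j\in\Jc_i}C_j\}$ and $\eta=\sqrt{Q/T}$. Then $R_T(\textup{UGA})\le\sqrt{QT}$.
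\end{theorem}

\begin{IEEEproof}
For $u\in\Yc$ put $v^{n,i}=f^{n,i}(u)$. Then $v^{n,i}\le\min\{1,\sum_{j\in\Jc_i}u^{n,j}\}$, so $\|v\|^2\le\sum_{n,i}v^{n,i}\le Q$. Since $v\in\Vc$ and the projection is nonexpansive,
\[
\|v_{t+1}-v\|^2\le\|v_t-v\|^2-2\eta\,x_t^\top(v-v_t)+\eta^2 .
\]
Moreover, $f_t(u)-f_t(y_t)\le x_t^\top(v-v_t)$. Summing over $t$ bounds the regret by $Q/(2\eta)+\eta T/2=\sqrt{QT}$.
\end{IEEEproof}

We can now combine the three theorems.

\begin{corollary}[Regret of Online Caching in Networks]\label{cor:main}
With $\Delta$ and $\Lambda$ as in \eqref{eq:Lambda}, every regular network satisfies
\[
c\sqrt{JCT\Lambda}\le\Rc_T\le2\sqrt{JCT\Lambda},\qquad\forall T\ge1,
\]
where $c>0$ is universal. Along any sequence of regular networks and horizons such that
\[
\Delta\to\infty,\qquad\frac{I\Delta}{J\ln\Delta}\to\infty,\qquad\frac T{JC\ln\Delta}\to\infty,
\]
we have
\[
\Rc_T=(1+o(1))\sqrt{2JCT\ln\Delta},
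\]
and \textup{BMA} attains this value.
\end{corollary}

\begin{IEEEproof}
Both lower bounds follow from Theorem~\ref{th:lb}, since for each fixed $A$ the sequence eventually has $\ell=\ln\Delta\ge A$.

For the first upper bound we treat the three terms of $\Lambda$ in turn. The first is covered by \eqref{eq:u1} if $\Delta=N/C$, and by \eqref{eq:u2} if $\Delta=d$. The second is covered by Theorem~\ref{th:few}, as $Q=IC\Delta$. The third is covered by $\Rc_T\le T$. The asymptotic upper bound follows from \eqref{eq:u1} if $\Delta=N/C$, and from \eqref{eq:u3} if $\Delta=d$.
\end{IEEEproof}

For $I=J=d=1$ the corollary gives the known single-cache order $\Theta(\min\{T,\sqrt{CT}\})$; we do not improve the constants of \cite{bbs,omd} in that case. If $I\ge J$, the middle term of $\Lambda$ is redundant and the middle limit follows from the first. BMA alone is then order optimal for every horizon.

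\section{Conclusions}

We extended the matching regret bounds for one cache to every regular bipartite network. Overlapping coverage costs at most a factor of order $\sqrt{\ln(1+d)}$, which is unavoidable when the library, the number of locations and the horizon are large. A local multiplicative policy attains this factor, with the optimal leading constant as $\Delta$ grows. The order of the regret depends on a regular network only through its size and degrees.

Two questions remain open. For an irregular network in which every cache is reachable and no location reaches capacity above $N/2$, Lemma~\ref{lem:star} and Theorem~\ref{th:bma} place $\Rc_T$ between $\frac14\min\{T,\sqrt{KT}\}$ and $2\sqrt{KT\ln(1+d)}$, and we do not know which property of the graph decides its order. Also, our lower bound concerns worst-case utilities, and a given utility vector may allow smaller regret.

\end{document}
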